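# SCOPE: Offline Model-based RL with a Sparse Causal Graph and a Hidden Confounder Has Minimax Rate $n^{-1/4}$ in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal world models are meant to let offline reinforcement learning (RL) pay for the size of a causal graph rather than the size of the state space. We study how far this is possible when a hidden confounder acts on the transitions. The state has $m$ bits, each with at most $\Delta$ observed parents. All bits share a confounder of unrestricted cardinality, which is redrawn at every step and is hidden from the behavior policy. The data are i.i.d. transitions that cover an optimal policy with concentrability $C$.

For $\Delta\ge2$, $C\ge4$, small $\epsilon$ and $m\gtrsim\Delta+\log(H/\epsilon)$, we prove that an $\epsilon$-optimal policy at horizon $H$ requires $\Omega(Cm2^\Delta H^2/\epsilon^4)$ samples, even if the graph is known. We then introduce **S**cenario-**CO**mpressed **PE**ssimism (SCOPE), a computationally inefficient method that needs $\widetilde O(Cm2^\Delta H^5/\epsilon^4)$ samples for binary actions, without knowing the graph. The bounds agree in $C$, $m$, $\Delta$ and $\epsilon$ up to logarithms. The exponent of $H$ remains open. In the same model, recovering the graph can take exponentially many samples.

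## 1 Introduction

Offline model-based RL fits a world model to logged transitions and plans in it. When the state has many variables, most states never appear in the log, and structure has to make up for the missing data. BECAUSE [1] uses a sparse causal graph for this purpose, in an MDP with hidden confounders. Its suboptimality bound multiplies a factor depending on the sparsity $\|M\|_0$ of a core matrix by $\sum_h\mathbb E_{\pi^*}[n(s_h,a_h)^{-1/2}]$, where $n(s,a)$ counts visits. Such a bound is informative only when individual state-action pairs recur, which can take exponentially many samples.

The natural improvement would be a bound of order $\sqrt{C\cdot(\text{graph size})/n}$, with $C$ a concentrability coefficient. Bounds of this type hold when the state variables have independent noise [2], but a confounder removes that independence. The invariance assumption of [1] sets the difficulty aside by equating the core matrices under different confounders. We keep the graph invariant and let the confounder act on the mechanisms.

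In this model the natural improvement is false. The visit counts can still be removed, but the exponent $1/2$ becomes $1/4$. We make three contributions.

- **A lower bound.** A confounder can spread the effect of an action over many variables, each of which looks like noise. If $m\gtrsim\Delta+\log(H/\epsilon)$, this forces $\Omega(Cm2^\Delta H^2/\epsilon^4)$ samples (Theorem 1).
- **An upper bound that matches up to logarithms and powers of $H$.** It holds for any kernel in the convex hull of a known finite set, and depends on the size of that set only logarithmically (Theorem 2). To our knowledge, it is the first polynomial offline guarantee for sparse graphs with an unrestricted confounder shared by all variables.
- **Consequences for causal world models.** Penalized likelihood can discard the only edge that matters until $n$ is exponential in $m$ (Theorem 3). The exponent $1/4$ also governs sparse binary core matrices whose support varies with the confounder (Theorem 4).

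## 2 Problem Formulation

### 2.1 Preliminary: Offline Goal-Reaching MDP

Let $\mathcal S$ and $\mathcal A$ be finite, with $A=|\mathcal A|\ge2$, and write $x=(s,a)$. An episode starts from a known law $\rho$, makes $H$ transitions under an unknown kernel $T$, and earns a known reward $r(s_{H+1})\in[0,1]$. In our lower bounds, $r$ is the indicator of a goal set.

For a kernel $P$, let $(PV)(x)=\sum_{s'}P(s'|x)V(s')$, and let $J_P(\pi)$ be the expected reward of $\pi$ under $P$. Put $J=J_T$. For a Markov policy $\pi$, the value functions are

$$V^{\pi,P}_{H+1}=r,\qquad Q_h^{\pi,P}=PV^{\pi,P}_{h+1},\qquad V_h^{\pi,P}(s)=\sum_a\pi_h(a|s)Q_h^{\pi,P}(s,a).$$

The dataset consists of $n$ i.i.d. pairs $(x_j,s_j')$ with $x_j\sim\nu$ and $s'_j\sim T(\cdot|x_j)$. If $d_h^\pi$ is the law of $x_h$ under $\pi$ and $T$, the concentrability of $\pi$ is

$$C^\pi=\max_x\frac{\frac1H\sum_{h=1}^H d_h^\pi(x)}{\nu(x)}\ge1,\qquad\text{with }0/0=0.$$

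### 2.2 Confounded Sparse MDP

**Definition 1.** Let $\mathcal S=\{0,1\}^m$ and $\mathcal A=\{0,1\}^{m_a}$. A graph $G$ assigns to each next-state bit $j$ a set $\mathrm{pa}(j)$ of at most $\Delta$ bits of $x$. A *confounded sparse MDP* with graph $G$ has transitions

$$s'_j=f_j(x_{\mathrm{pa}(j)},u),\qquad j=1,\dots,m.$$

The unobserved variable $u$ has an arbitrary law. It is drawn afresh at each step, independently of $x$ and of the past.

Here $u$ is the transition confounder $u_c$ of [1], and the graph is the same for all its values. A behavior confounder $u_\pi$ that is independent of $u_c$ only shapes $\nu$. Ordinary factored MDPs are the case in which the $f_j$ read independent parts of $u$.

**Remark 1.** Let $\mu(s')=s'$, and let $\phi(x)$ list the $\pm1$ parities of at most $\Delta$ input bits. Then $\mathbb E[\mu(s')|x,u]=M(u)^\top\phi(x)$, where $M(u)$ is supported on a fixed set of at most $m2^\Delta$ entries. Thus $m2^\Delta$ plays the role of $\|M\|_0$.

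## 3 Proposed Construction and Method

Section 3.1 builds the hard instances. Sections 3.2 and 3.3 define SCOPE, and Section 3.4 states both bounds.

### 3.1 Hard Instances from Confounded Shares

Fix $\Delta\ge2$ and integers $p,q\ge1$, and put $D=2^{\Delta-1}$ and $L=2^q$. A *context* is

$$c=(i,v,y)\in\{0,1\}^{\Delta-1}\times\{0,1\}^q\times\{0,1\}^p.$$

The unknown parameter $\theta$ lists a vector $w_{i\alpha}\in\{0,1\}^p$ and a bit $b_{i\alpha}$ for every $i$ and every $\alpha\in\{0,1\}^q$. Define

$$g_\theta(c)=\frac1L\sum_{\alpha}(-1)^{b_{i\alpha}+\alpha\cdot v+w_{i\alpha}\cdot y}.$$

Let $2^t$ be the least power of two that is at least $p+q+2$. The state holds a context $c$, a switch bit $o$, a vector of *shares* $\xi\in\{0,1\}^{2^t}$, and a tally. The action is one bit.

The confounder is $u=(\alpha,\zeta,z,c^+)$. Its parts are independent and uniform: $\alpha\in\{0,1\}^q$, a bit $\zeta$, a string $z\in\{0,1\}^{2^t}$ of odd parity, and a context $c^+$. The transition sets $c'=c^+$, $o'=0$ and

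$$\xi'=z\oplus\big(\alpha_1v_1,\dots,\alpha_qv_q,\ w_{i\alpha,1}y_1,\dots,w_{i\alpha,p}y_p,\ a\oplus b_{i\alpha},\ \zeta o,\ 0,\dots,0\big).$$

Each share has at most $\Delta$ parents, and the graph does not depend on $\theta$. Call the parity $B$ of $\xi'$ the *outcome*. Given $x$ and $B$, the vector $\xi'$ is uniform among strings of parity $B$, and

$$\mathbb E[2B-1\mid x]=(1-o)(-1)^a g_\theta(c).\tag{1}$$

The tally is a deterministic circuit of in-degree two. It makes $B_1+\dots+B_h$ a known function $N(s_{h+1})$ of the state (Lemma 1). Initially the context is uniform and all other bits are zero. The goal set is $\{s:N(s)>H/2\}$.

The signal $g_\theta$ has size $L^{-1/2}$, and the majority vote amplifies it to $\epsilon\asymp\sqrt{H/L}$. One sample carries at most $1/L$ nats about the $DLp$ bits of the $w_{i\alpha}$. This suggests $n\gtrsim DL^2p$, which Appendix A proves.

### 3.2 Scenario Representation

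SCOPE applies whenever $T$ lies in the convex hull $\mathcal P$ of a known finite set $\mathcal F$ of kernels. Fix $K\ge\max\{1,\ln|\mathcal F|\}$.

In Definition 1, each value of $u$ selects a deterministic map whose output bits read at most $\Delta$ inputs each. Taking $\mathcal F$ to be all such maps, over all graphs, we may use

$$K=m\big(2^\Delta+\Delta\ln(m+m_a)\big).\tag{2}$$

For each $P\in\mathcal P$ fix one representation as a mixture, and write $f\sim P$ for a draw from it. A *scenario* is a sequence $\omega=(f_1,\dots,f_H)\in\mathcal F^H$. Let $V_h^{\pi,\omega}$ and $Q_h^{\pi,\omega}$ be the value functions when step $h$ uses $f_h$. Write $\omega\sim P$ for $H$ independent draws. Backward induction gives, for every Markov $\pi$,

$$\mathbb E_{\omega\sim P}V_h^{\pi,\omega}=V_h^{\pi,P},\qquad \mathbb E_{\omega\sim P}Q_h^{\pi,\omega}=Q_h^{\pi,P}.\tag{3}$$

### 3.3 Scenario Compression for Uncertainty Quantification

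We restrict the policies and the tests to those described by few scenarios, but we do not restrict the models. Let $\Lambda=\ln(2AHn/\delta)$. For each integer $L$ with $2\Lambda\le L\le n$, set

$$\tau=\sqrt{2\Lambda/L}\le1,\qquad \iota=7LHK,\qquad \eta=\sqrt{8\ln A/L}.$$

**Policies.** A sequence $\omega_1,\omega_2,\dots$ defines policies recursively by

$$\pi^t_h(a|s)\propto\exp\Big(\eta\sum_{j<t}Q_h^{\pi^j,\omega_j}(s,a)\Big).\tag{4}$$

Let $\Pi_L$ contain every $\pi^t$ with $t\le L$, over all sequences. Then $|\Pi_L|\le\sum_{t<L}e^{tHK}\le e^{LHK}$.

**Gates.** Given $\pi$ and $L$ triples $(f_j,f_j',\omega_j)\in\mathcal F\times\mathcal F\times\mathcal F^H$, put

$$\hat e_h=\frac1L\sum_{j=1}^L(f_j-f_j')V_{h+1}^{\pi,\omega_j}.$$

The *gate* $\psi(x)$ is the smallest $h$ maximizing $\hat e_h(x)$ if that maximum exceeds $2\tau$, and is $0$ otherwise. Let $\Psi_L(\pi)$ be the set of all such gates, so $|\Psi_L(\pi)|\le e^{3LHK}$.

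**Tests.** For a sequence of functions $V=(V_h)$, let $Z_{\psi,P,V}(x,s')=0$ if $\psi(x)=0$, and

$$Z_{\psi,P,V}(x,s')=V_{h+1}(s')-(PV_{h+1})(x)-\tau/4\qquad\text{if }\psi(x)=h\ge1.$$

With $\mathbb E_n$ denoting the sample average, define the compact set

$$\mathcal C_L(\pi)=\Big\{P\in\mathcal P:\ \mathbb E_nZ_{\psi,P,V^{\pi,P}}\le\frac{\iota}{2\tau n}\ \text{ for all }\psi\in\Psi_L(\pi)\Big\}.$$

> **Algorithm 1 (SCOPE).**
> 1. For every integer $L\in[2\Lambda,n]$ and every $\pi\in\Pi_L$, compute $\underline J_L(\pi)=\min_{P\in\mathcal C_L(\pi)}J_P(\pi)$. Use $0$ if the set is empty.
> 2. Return the policy $\hat\pi$ of a pair $(L,\pi)$ that maximizes $\underline J_L(\pi)$. If there is no such $L$, return any policy.

### 3.4 Theoretical Analysis

The proofs of the following two theorems are in Appendices A and B.

**Theorem 1 (Lower bound).** There are universal constants $c_0,c_1>0$ with the following property. Let $H\ge1$, $\Delta\ge2$, $C\ge4$, $0<\epsilon\le1/60$ and $m\ge c_0(\Delta+\ln(H/\epsilon))$. There is a family of confounded sparse MDPs with one action bit that share their graph, initial law, goal set and data law $\nu$. Each has an optimal policy with $C^{\pi^*}\le C$. If

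$$n\le c_1\,\frac{C\,m\,2^\Delta H^2}{\epsilon^4},$$

then every learner has $\mathbb E[J(\pi^*)-J(\hat\pi)]\ge\epsilon$ on some member. The learner may know the family, randomize, and return a history-dependent policy.

**Theorem 2 (Performance guarantee).** Let $T\in\mathcal P$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all policies $\pi^\circ$, SCOPE satisfies

$$J(\pi^\circ)-J(\hat\pi)\le24H\Big(\frac{C^{\pi^\circ}HK\ln(2AHn/\delta)}{n}\Big)^{1/4}.$$

SCOPE is told neither $\nu$ nor $C^{\pi^\circ}$. Now take one action bit and the parameter range of Theorem 1. By (2), the minimax sample size $n^*$ for expected suboptimality below $\epsilon$ satisfies

$$\frac{Cm2^\Delta H^2}{\epsilon^4}\ \lesssim\ n^*\ \le\ \widetilde O\Big(\frac{Cm2^\Delta H^5}{\epsilon^4}\Big).$$

Taking $m\asymp\log(1/\epsilon)$ in Theorem 1 shows that no guarantee polynomial in $m,2^\Delta,H,C$ can have an exponent of $n$ better than $1/4$. Some condition on $m$ is necessary: for fixed $m$ and $n\to\infty$, tabular methods recover $n^{-1/2}$ with a constant exponential in $m$. In particular, Theorem 1 limits improvements of the count-based bound of [1] and does not contradict it.

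## 4 Analysis of Causal World Model Learning

We address two further questions. Proofs are in Appendix C.

- **RQ1:** Could one first recover the graph, or fit it by penalized likelihood?
- **RQ2:** What is the invariance assumption worth in the bilinear model itself?

For **RQ1**, both routes can take exponentially many samples.

**Theorem 3 (Objective mismatch).** Let $H=1$, $m\ge2$ and $m_a=1$.

(a) Let $G_0$ have the edges $s_j\to s_j'$ for $j<m$ and $a\to s_m'$. There is an instance with graph $G_0$ and $C^{\pi^*}=2$ in which one action always succeeds and the other always fails, and for which the following holds with probability at least $1-n^2(3/4)^{m-1}$. For every $\lambda>0$, every maximizer of

$$\sum_{j=1}^n\ln P(s_j'|x_j)-\lambda|G|,$$

over graphs $G\subseteq G_0$ and confounded models $P$ with graph $G$, has no edges.

(b) Fix any $\nu$. Consider testing the edgeless models against the one-edge models in which the two actions give next-state laws with disjoint supports. For every test, the two worst-case error probabilities sum to at least $1-n^22^{-m}$.

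In (a) the model class is well specified, yet the fitted model declares the action irrelevant. SCOPE learns the same instance with $\widetilde O(m/\epsilon^4)$ samples, because it tests a model only against value functions.

For **RQ2**, suppose that $\phi$ and $\mu$ are known and that, for each $u$,

$$T(s'|x,u)=\phi(x)^\top M(u)\mu(s'),\qquad M(u)\in\{0,1\}^{d\times d'},\quad\|M(u)\|_0\le k.\tag{5}$$

If $M(u)$ is constant, then $T$ belongs to a finite class and the $n^{-1/2}$ analysis of [2] applies. Without invariance the exponent changes.

**Theorem 4 (Sparse binary cores).** Under (5), Theorem 2 holds with $K=k\ln(3dd')$. Conversely, there are universal $c_2,c_3>0$ with the following property. If $k\ge3$, $C\ge4$, $0<\epsilon\le1/60$ and $d\ge k\epsilon^{-c_2}$, then there is a family satisfying (5) with common features, $d'=2$, $H=1$, $A=2$ and $C^{\pi^*}\le C$. On this family, every learner with $n\le c_3Ck\ln(d/k)/\epsilon^4$ has worst-case expected suboptimality at least $\epsilon$.

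## 5 Related Works

**Structured Offline RL.** The closest guarantees are those of Uehara and Sun [2], who obtain $n^{-1/2}$ rates for general model classes, factored MDPs and linear mixtures in the discounted setting. Their general bound pays for the entropy of the model class. Here that entropy is exponential in $m$, since edgeless models already realize every law on $\{0,1\}^m$. Wan et al. [3] study online learning with a hidden exogenous input. Their regret scales with the dimension of the mixture, which is also exponential here. Tran et al. [4] treat sparse linear MDPs.

**Causal Learning with Confounders.** Acharya et al. [5] learn causal models whose confounded components have bounded size. In Definition 1, one component can contain every next-state variable. The bias caused by confounders that the behavior policy sees [6, 7] is a separate problem, and our lower bound needs no such bias.

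**Objective Mismatch and Borrowed Techniques.** Testing models against value functions goes back to [8, 9]. Mixtures of deterministic mechanisms are the response functions of [10], and scenarios are from [11]. The fourth root is familiar from convex aggregation [12], and our gates use Maurey's sampling argument [13]. Statewise exponential weights against a pessimistic critic follow [14, 15, 16]. Thresholding residuals to avoid amplification by $C$ follows the idea of [17]. Parity masks are standard secret sharing, and our data law uses Shtarkov's normalization [18].

What we add is the embedding of a fourth-root problem in a fixed graph of small in-degree, with its horizon factor, and the joint compression of policies and tests. The compression prevents both the rate and the dependence on $C$ from degrading over $H$ steps.

## 6 Conclusion

A sparse causal graph keeps offline RL polynomial under an unrestricted memoryless transition confounder. In high dimension the cost is $Cm2^\Delta/\epsilon^4$, up to logarithms and powers of the horizon. We do not determine the horizon exponent, which lies between 2 and 5, and SCOPE is an exhaustive search. Our results use joint concentrability and the same confounder law in training and testing. The data law in Theorem 1 need not be the occupancy of a behavior policy.

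## A Proof of Theorem 1

### A.1 Preliminary

Throughout, $\theta$ is uniform and $\langle\cdot,\cdot\rangle$ averages over uniform contexts. We use the standard bounds

$$\frac1{\sqrt{2(j+1)}}\le2^{-j}\binom j{\lfloor j/2\rfloor}\le\frac1{\sqrt{j+1}},\qquad j\ge0.\tag{6}$$

**Lemma 1 (Tally).** Let $k_0=\lfloor\log_2H\rfloor$. There is a tally of $2^t+2k_0$ bits with in-degree two, and a function $N$, such that $N(s_{h+1})=B_1+\dots+B_h$ for $0\le h\le H$.

*Proof.* Put $\xi^{(0)}=\xi$. For $1\le k\le t$, keep a register $\xi^{(k)}$ of $2^{t-k}$ bits, updated by

$$(\xi^{(k)}_j)'=\xi^{(k-1)}_{2j-1}\oplus\xi^{(k-1)}_{2j}.$$

Write $\kappa_0$ for the single bit $\xi^{(t)}$. Keep digits $\beta_0,\dots,\beta_{k_0}$ and carries $\kappa_1,\dots,\kappa_{k_0}$, with $\beta_k'=\beta_k\oplus\kappa_k$ and, for $k<k_0$, $\kappa_{k+1}'=\beta_k\kappa_k$. Define

$$N(s)=\sum_{k<t}\mathrm{parity}(\xi^{(k)})+\sum_{k\le k_0}2^k(\beta_k+\kappa_k).$$

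Each register passes its parity to the next, and $\beta+\kappa=(\beta\oplus\kappa)+2\beta\kappa$. Hence $N(s')=N(s)+B$ unless $\beta_{k_0}=\kappa_{k_0}=1$. That exception needs $N(s)\ge2^{k_0+1}>H$, so it does not occur in an episode. ∎

**Lemma 2 (Correlation bound).** Let $O$ be any observation, and let $\sigma$ be a function from contexts to $[-1,1]$ that is determined by $O$. Then

$$\mathbb E\langle\sigma,g_\theta\rangle\le\frac1{\sqrt L}\sqrt{\frac1p+\frac{I(\theta;O)}{DLp\ln2}}.$$

*Proof.* Let $\hat\sigma_i(\alpha,w)$ be the Fourier coefficients of $\sigma(i,\cdot,\cdot)$. Then

$$\langle\sigma,g_\theta\rangle=\frac1{DL}\sum_{i,\alpha}(-1)^{b_{i\alpha}}\hat\sigma_i(\alpha,w_{i\alpha}).$$

Put $\Phi_{i\alpha}=\sum_w\hat\sigma_i(\alpha,w)^2$. Parseval's identity gives $\sum_{i,\alpha}\Phi_{i\alpha}\le D$.

Guess $w_{i\alpha}$ by choosing $w$ with probability $\hat\sigma_i(\alpha,w)^2/\Phi_{i\alpha}$, or arbitrarily if $\Phi_{i\alpha}=0$. Fano's inequality bounds the success probability, so with $0/0=0$,

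$$\mathbb E\frac{\hat\sigma_i(\alpha,w_{i\alpha})^2}{\Phi_{i\alpha}}\le\frac{I(w_{i\alpha};O)+\ln2}{p\ln2}.$$

The $w_{i\alpha}$ are independent, so their mutual informations with $O$ sum to at most $I(\theta;O)$. Cauchy–Schwarz now gives

$$\mathbb E\langle\sigma,g_\theta\rangle\le\frac{\sqrt D}{DL}\sqrt{\frac{I(\theta;O)+DL\ln2}{p\ln2}}.\qquad∎$$

### A.2 Proof of Theorem 1

**Proposition 1.** Let $p\ge1600$, $L\ge4H$ and $C\ge4$. There is a law $\nu$ for which every instance of Section 3.1 has an optimal policy with $C^{\pi^*}\le C$. If $n\le10^{-4}CDL^2p$, every learner has

$$\mathbb E[J(\pi^*)-J(\hat\pi)]\ge\tfrac1{20}\sqrt{H/L}.$$

Given the proposition, let $L$ be the largest power of two that is at most $H/(400\epsilon^2)$, and let $p=\lfloor m/10\rfloor$. Then $L>H/(800\epsilon^2)\ge4H$ and $\frac1{20}\sqrt{H/L}\ge\epsilon$.

The construction uses at most $\Delta+5(p+q+2)+2\log_2H$ state bits. For large $c_0$ this is at most $m$, and $p\ge1600$. Pad the state with constant bits. Finally, $DL^2p\gtrsim m2^\Delta H^2/\epsilon^4$, and some $\theta$ is at least as hard as the average. ∎

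### A.3 Proof of Proposition 1

**Step 1: the optimal value.** Let $\gamma_\theta=\langle|g_\theta|,1\rangle$. The $L$ characters in $g_\theta(i,\cdot,\cdot)$ are distinct, so

$$\langle g_\theta,g_\theta\rangle=1/L,\qquad \gamma_\theta\le\gamma_0:=L^{-1/2}\le\frac1{2\sqrt H}.$$

For fixed $c$, the variable $X=Lg_\theta(c)$ is a sum of $L$ independent signs. Thus $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{L/3}$, which gives $\mathbb E\gamma_\theta\ge(3L)^{-1/2}$.

Each context $c_h$ is uniform and independent of everything before it. By (1), under any policy the probability of $B_h=1$ given earlier outcomes is at most $(1+\gamma_\theta)/2$. Equality holds for the policy $\pi^*$ that chooses $a$ with $(-1)^ag_\theta(c)\ge0$. The reward is increasing in the outcomes, so $\pi^*$ is optimal. Its value is $\varphi(\gamma_\theta)$, where

$$\varphi(\gamma)=\Pr\big(\mathrm{Bin}(H,\tfrac{1+\gamma}2)>H/2\big).$$

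For $0\le\gamma\le\gamma_0$ and $k=\lfloor H/2\rfloor$, inequality (6) gives

$$\varphi'(\gamma)=\frac H2\,2^{-(H-1)}\binom{H-1}{k}(1+\gamma)^k(1-\gamma)^{H-1-k}\ge\frac{H}{2\sqrt{2H}}\Big(1-\frac{H\gamma^2}2\Big)\ge\frac{\sqrt H}4.$$

Therefore

$$\mathbb EJ(\pi^*)\ge\varphi(0)+\tfrac1{10}\sqrt{H/L}.\tag{7}$$

**Step 2: one data law that covers every optimal policy.** Let $P_\gamma$ be the law of $H$ i.i.d. bits of mean $(1+\gamma)/2$. Its Fisher information is $H/(1-\gamma^2)$. By Cauchy–Schwarz,

$$\sum_{\mathbf b}\max_{0\le\gamma\le\gamma_0}P_\gamma(\mathbf b)\le1+\int_0^{\gamma_0}\sum_{\mathbf b}|\partial_\gamma P_\gamma(\mathbf b)|\,d\gamma\le1+\gamma_0\sqrt{\frac H{1-\gamma_0^2}}\le2.$$

Normalizing the maximum gives a law $\bar P$ with $P_\gamma\le2\bar P$ for all these $\gamma$.

Define $\nu_0$ as follows. Draw $h$ uniformly from $\{1,\dots,H\}$ and draw outcomes from $\bar P$. Draw uniform share vectors with the first $h-1$ outcomes as their parities, and run the tally on them. Add an independent uniform context and action, and set $o=0$.

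Under $\pi^*$ the outcomes have law $P_{\gamma_\theta}$. Given the outcomes, the shares and the tally are generated in the same way as in $\nu_0$. The uniform action costs another factor of two, so $\frac1H\sum_hd_h^{\pi^*}\le4\nu_0$. Fix a pair $x_\bot$ with $o=1$, and set

$$\nu=\frac4C\nu_0+\Big(1-\frac4C\Big)\delta_{x_\bot}.$$

Then $C^{\pi^*}\le C$ for every $\theta$.

**Step 3: the available information.** Let $T_0$ be the kernel in which the outcome is always a fair bit. By (1) and $\mathrm{KL}\le\chi^2$,

$$\mathrm{KL}\big(T_\theta(\cdot|x)\,\|\,T_0(\cdot|x)\big)\le(1-o)g_\theta(c)^2.$$

Run $\hat\pi$ for one test episode. Let $O_h$ contain the dataset, the learner's randomness, and the episode up to $s_h$, except for the context $c_h$.

The mutual information is at most the average divergence from the law of $O_h$ under $T_0$. By the chain rule, each data point contributes at most $4/(CL)$ and each test step at most $1/L$. Hence

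$$I(\theta;O_h)\le\frac{4n/C+H}L\le4\cdot10^{-4}DLp+\frac14.$$

Since $p\ge1600$ and $DL\ge8$, Lemma 2 gives, for every $O_h$-measurable $\sigma$ with $|\sigma|\le1$,

$$\mathbb E\langle\sigma,g_\theta\rangle\le\frac1{20\sqrt L}.\tag{8}$$

**Step 4: the learner's value.** Put $U_h(N)=\Pr(N+\mathrm{Bin}(H-h+1,\frac12)>H/2)$ and $N_h=N(s_h)$. Then $U_1(0)=\varphi(0)$, and $U_{H+1}(N_{H+1})$ is the reward. Moreover,

$$U_{h+1}(N_{h+1})-U_h(N_h)=\tfrac12(2B_h-1)\,W_h,\qquad W_h=U_{h+1}(N_h+1)-U_{h+1}(N_h).$$

The variable $W_h$ is $O_h$-measurable. It is a point probability of $\mathrm{Bin}(H-h,\frac12)$, so $0\le W_h\le(H-h+1)^{-1/2}$ by (6).

Let $\sigma_h(c)$ be the mean of $(-1)^{a_h}$ under $\hat\pi$, given $O_h$ and $c_h=c$. It is determined by $O_h$, and (1) gives $\mathbb E[2B_h-1\mid\theta,O_h]=\langle\sigma_h,g_\theta\rangle$. Apply (8) to $\sqrt{H-h+1}\,W_h\sigma_h$ and sum over $h$:

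$$\mathbb EJ(\hat\pi)\le\varphi(0)+\frac1{40\sqrt L}\sum_{j=1}^Hj^{-1/2}\le\varphi(0)+\tfrac1{20}\sqrt{H/L}.$$

Subtracting this from (7) proves the proposition. ∎

## B Proof of Theorem 2

### B.1 Preliminary

We use the regret bound for exponential weights [19, Theorem 2.2]. For any sequence of $L$ gain vectors in $[0,1]^A$, the rule with uniform initialization and rate $\sqrt{8\ln A/L}$ has regret at most $\sqrt{L\ln A/2}$ against every action.

For a Markov policy $\pi$ and a model $P$, define the residuals $e_h=(T-P)V_{h+1}^{\pi,P}$, and let $e_{\max}(x)=\max_he_h(x)$.

**Lemma 3 (Uncertainty bound).** With probability at least $1-\delta$, for all integers $L\in[2\Lambda,n]$ and all $\pi\in\Pi_L$, we have $T\in\mathcal C_L(\pi)$, and every $P\in\mathcal C_L(\pi)$ satisfies

$$\mathbb E_\nu(e_{\max}-3\tau)_+\le\frac{9\iota}{\tau n}.$$

### B.2 Proof of Theorem 2

Fix a dataset in the event of Lemma 3. Fix a comparator $\pi^\circ$ with occupancies $d_h$ and $C=C^{\pi^\circ}<\infty$. Since $T\in\mathcal C_L(\pi)$, we have $J(\hat\pi)\ge\underline J_L(\pi)$ for every pair $(L,\pi)$. It remains to find one good pair.

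**Step 1: decomposing the suboptimality.** Telescoping $V_h^{\pi,P}$ along a trajectory of $\pi^\circ$ under $T$ gives

$$J(\pi^\circ)-J_P(\pi)=\sum_h\mathbb E_{d_h}\big[Q_h^{\pi,P}(s,a)-V_h^{\pi,P}(s)\big]+\sum_h\mathbb E_{d_h}e_h.\tag{9}$$

For $P\in\mathcal C_L(\pi)$, use $e_h\le3\tau+(e_{\max}-3\tau)_+$ and $\sum_hd_h\le CH\nu$. By Lemma 3, the last sum in (9) is at most $3H\tau+9CH\iota/(\tau n)$.

**Step 2: finding a good compressed policy.** For $t=1,\dots,L$, define $\pi^t$ by (4), let $P_t$ attain $\underline J_L(\pi^t)$, and draw a fresh $\omega_t\sim P_t$. Every $\pi^t$ lies in $\Pi_L$, whatever the draws. The regret bound gives, for all $h,s,a$ and every realization,

$$\frac1L\sum_t\big[Q_h^{\pi^t,\omega_t}(s,a)-V_h^{\pi^t,\omega_t}(s)\big]\le\sqrt{\frac{\ln A}{2L}}\le\frac\tau2.$$

Take expectations over the draws. Both $\pi^t$ and $P_t$ are fixed before $\omega_t$ is drawn, so (3) replaces $\omega_t$ by $P_t$. Averaging (9) over $t$ and over the draws shows that some $\pi\in\Pi_L$ satisfies

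$$J(\pi^\circ)-\underline J_L(\pi)\le H\Big(\frac72\tau+\frac{9C\iota}{\tau n}\Big)=H\Big(\frac72\tau+\frac{126\,\tau_*^4}{\tau^3}\Big),\qquad\tau_*=\Big(\frac{CHK\Lambda}n\Big)^{1/4}.\tag{10}$$

**Step 3: choosing the scale.** If $\tau_*>1/3$, the theorem is trivial. Otherwise take $L=\lceil2\Lambda/(9\tau_*^2)\rceil$. Then

$$2\Lambda\le L\le\frac{4\Lambda}{9\tau_*^2}\le\sqrt{n\Lambda}\le n,$$

and $3\tau_*/\sqrt2\le\tau\le3\tau_*$. The right side of (10) is at most $(10.5+13.2)H\tau_*\le24H\tau_*$. ∎

### B.3 Proof of Lemma 3

**Step 1: concentration for single scenarios.** Fix $L$, $\pi\in\Pi_L$, $\psi\in\Psi_L(\pi)$, $\omega\in\mathcal F^H$ and $f\in\mathcal F$. None of these depends on the data. Write $V=V^{\pi,\omega}$.

Hoeffding's lemma, applied given $x$, shows that $\mathbb E\exp(2\tau Z_{\psi,T,V})\le\exp(\tau^2/2-\tau^2/2)=1$. By Markov's inequality, except with probability $e^{-\iota}$,

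$$\mathbb E_nZ_{\psi,T,V}\le\frac\iota{2\tau n}.\tag{11}$$

Next let $Z=Z_{\psi,f,V}$ and $\lambda=\tau/8$. We have $|Z|\le5/4$ and $\mathbb EZ^2\le2\nu(\psi\ne0)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{-\lambda Z}\le\exp\big(-\lambda\mathbb EZ+2\lambda^2\nu(\psi\ne0)\big).$$

So, except with probability $e^{-\iota}$,

$$\mathbb EZ_{\psi,f,V}-\frac\tau4\nu(\psi\ne0)\le\mathbb E_nZ_{\psi,f,V}+\frac{8\iota}{\tau n}.\tag{12}$$

For each $L$ there are at most $2e^{6LHK}$ such inequalities. The total failure probability is at most $\sum_L2e^{-LHK}\le2ne^{-\Lambda}\le\delta$. Assume from now on that all of them hold.

**Step 2: extension to the convex hull.** The variable $Z_{\psi,P,V}$ is affine in $P$ and in $V$ separately. Averaging (11) over $\omega\sim T$ and using (3) shows that $T\in\mathcal C_L(\pi)$.

Let $P\in\mathcal C_L(\pi)$. Average (12) over independent $f\sim P$ and $\omega\sim P$, and use the test that $P$ has passed. For every $\psi\in\Psi_L(\pi)$ this gives

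$$\mathbb E_\nu Y_\psi\le\frac{8.5\,\iota}{\tau n},\tag{13}$$

where $Y_\psi(x)=e_{\psi(x)}(x)-\tau/2$ if $\psi(x)\ne0$, and $Y_\psi(x)=0$ otherwise.

**Step 3: a random gate detects large residuals.** Build $\psi$ from independent $f_j\sim T$, $f_j'\sim P$ and $\omega_j\sim P$. Fix $x$. By (3), $\hat e_h(x)$ is an average of $L$ independent variables in $[-1,1]$ with mean $e_h(x)$. By Hoeffding's inequality, $|\hat e_h(x)-e_h(x)|\le\tau$ for all $h$, except with probability $2He^{-L\tau^2/2}=2He^{-\Lambda}\le1/n$.

On this event there are two cases.

- If $\psi(x)=0$, then $e_{\max}(x)\le3\tau$.
- If $\psi(x)=h\ge1$, then $e_h(x)>\tau$ and $e_h(x)\ge e_{\max}(x)-2\tau$.

In both cases $Y_\psi(x)\ge(e_{\max}(x)-3\tau)_+$. Off the event, the left side is at least $-3/2$ and the right side is at most $1$. Averaging over the gate therefore gives

$$\mathbb E_\psi Y_\psi(x)\ge(e_{\max}(x)-3\tau)_+-\frac5{2n}.$$

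Integrate over $x\sim\nu$ and apply (13), which holds for every realization of $\psi$. Since $\iota/\tau\ge7$, the lemma follows. ∎

## C Proofs for Section 4

**Proof of Theorem 3(a).** Let $u$ be a uniform string of even parity, and let $s'$ be $u$ with $a$ added to its last bit modulo two. The goal is even parity, and $\rho$ and $\nu$ are uniform. Action $0$ always succeeds, action $1$ always fails, and $C^{\pi^*}=2$.

Say that two samples *conflict* if, at some coordinate $j<m$, their states agree and their next states differ. The first $m-1$ bits of $s'$ are uniform and independent of $x$. Hence all pairs of samples conflict, except with probability at most $n^2(3/4)^{m-1}$.

On that event, a deterministic map respecting $G_0$ fits at most one sample. Every admissible $P$ is a mixture of such maps, so $\sum_jP(s_j'|x_j)\le1$. By the AM–GM inequality its likelihood is at most $n^{-n}$. The edgeless model that draws $s'$ uniformly from the observed next states attains this value and pays no penalty. Every graph with an edge therefore scores strictly less. ∎

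**Proof of Theorem 3(b).** Under the null model, $s'$ is uniform. Under the alternative, $u$ is uniform on $\{0,1\}^{m-1}$ and $s'=(u,F(u)\oplus a)$ for a Boolean function $F$. The only edge is $a\to s_m'$, and the two actions give disjoint supports.

Draw $F$ uniformly. Given the inputs and distinct values $u_1,\dots,u_n$, the last bits are independent and fair, as they are under the null. The two data laws thus differ in total variation by at most $\binom n22^{-(m-1)}\le n^22^{-m}$. ∎

**Proof of Theorem 4.** For the upper bound, let $\mathcal F$ contain all valid kernels of the form (5). There are at most $(dd'+1)^k$ of them.

For the lower bound, let $D$ be the largest power of two that is at most $k-1$. Choose $L$ as in Appendix A.2 with $H=1$, and put $p=\lfloor\log_2(d/(4kL))\rfloor$. For large $c_2$ we have $p\ge\max\{1600,\frac12\log_2(d/k)\}$.

The states are the contexts, with $\rho$ uniform on them, together with a goal state $+$ and a failure state $-$. Set $\mu(\pm)=\frac12(1,\pm1)^\top$, and $\mu=0$ on contexts. The vector $\phi$ has one constant coordinate equal to $1$. For each $(i',\alpha,w,b)$ it also has the coordinate

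$$\mathbf 1\{i=i'\}\,(-1)^{a+b+\alpha\cdot v+w\cdot y},$$

which is zero at the states $\pm$. This uses $1+2DL2^p\le d$ coordinates, and we pad with zeros.

The confounder $\alpha$ is uniform. The matrix $M(\alpha)$ has a one in column 1 at the constant coordinate, and ones in column 2 at the $D$ coordinates $(i,\alpha,w_{i\alpha},b_{i\alpha})$. Thus $\|M(\alpha)\|_0\le k$, and each $M(\alpha)$ defines a valid kernel.

The result is the instance of Section 3.1 at $H=1$, with the next state replaced by the outcome $B$ and with $(-,0)$ in the role of $x_\bot$. Its data can be computed from the data of that instance, and policy values agree. Proposition 1 therefore applies, and $DL^2p\gtrsim k\ln(d/k)/\epsilon^4$. ∎
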